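\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hscale=0.7,centering]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}

\title{\textbf{Minimax detection limits for testing spatial pairwise independence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The spatial Bergsma measure $S_B$ averages Bergsma's correlation over the pairs of $R$ regions, with weights from a proximity matrix. It was proposed for testing \textit{spatial pairwise independence}. We find the smallest value of $S_B$ that any test of this hypothesis can detect from $T\ge4$ i.i.d.~time points, when the unknown marginals are within a factor of two of a given non-degenerate law with finite mean. For every proximity matrix, and up to constants that depend only on the error probability, the answer is $\tau_T+v/T$. Here $\tau_T$ is an explicit tail integral, and $v$ is the largest null standard deviation of the kernel of $S_B$. For marginals with finite variance we evaluate $v$ for the usual proximity matrices. If the number of neighbours is bounded, the detection limit is of order $1/T$ however many regions are observed. For row-standardized inverse powers of the distance, with arbitrary distinct sites in a Euclidean space of fixed dimension, $v$ has the order of the length of the average sorted row of the matrix. Finally, we show that the published null limit of the spatial Bergsma statistic holds under four-wise independence but can fail under three-wise independence. In our example the asymptotic rejection probability tends to about $0.317$ as $R$ grows, at every nominal level.
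\end{abstract}

\noindent\textbf{Keywords:} Bergsma's correlation, spatial association measure, pairwise independence, minimax testing, proximity matrix, $U$-statistic.\vskip5pt

\noindent\textbf{AMS Subject classification}: Primary 62H20; Secondary 62C20, 62G10, 62H11, 62M30.

\section{Introduction}\label{sec:intro}
A \textit{global index of spatial association} combines evidence from many pairs of regions. The indices of \cite{moran} and \cite{geary} do this with one observation per region. When each region carries a short series, one hopes that a large number of regions will make up for a small number of time points.

\cite{kbb23} built such an index, $S_B$, from the correlation coefficient of \cite{bergsma}, which is the squared distance correlation of \cite{srb} for real variables. This coefficient vanishes only under independence, and so they take \textit{pairwise} independence of the $R$ regions as the null hypothesis. Their Theorem 2 gives a null limit for the estimate $\tilde S_B$ as the number $T$ of time points grows. For row-standardized adjacency weights with a bounded number of neighbours, it leads to a critical value of order $1/(T\sqrt R)$. We ask how small an association can be detected by any test that is valid under pairwise independence, and how the answer depends on the map.

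Optimality results for sums of pairwise measures have mostly concerned \textit{mutual} independence and equal weights. \cite{caima} found the minimax rate for Gaussian data. \cite{leung} and \cite{yao} studied sums of rank correlations and of distance covariances, with optimality results for Gaussian alternatives. For two variables, \cite{kim} showed that the separation in the squared Hilbert--Schmidt independence criterion is of order $1/T$, in the worst case over the marginals. \cite{park} obtained minimax rates for a weighted average of covariances, from one observation on a known dependency graph. Pairwise independence is known to be too weak for limit theorems; see \cite{janson}. \cite{olivares} observed in simulations that tests of joint independence over-reject under a pairwise null, and gave a valid bootstrap test for one variable against many others. For random signs, \cite{oz} gave upper and lower bounds, a factor $R$ apart, on the sample size for testing pairwise uniformity in total variation distance.

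Our problem is also one of testing the mean of a vector in a Hilbert space. \cite{bf} showed that for Gaussian vectors the squared separation is governed by the Hilbert--Schmidt norm of the covariance, divided by $T$. For bounded vectors they gave upper bounds, which involve the covariance under the alternative. For multinomial data in Euclidean distance, a rate with two terms that resemble ours is contained in \cite{chhor}. Here we need a lower bound around an arbitrary null law, and an upper bound that does not depend on the covariance under the alternative. We then have to find the least favourable pairwise independent law for a given map.

In Section \ref{sec:methods} we set up the problem. The data are i.i.d.~over time, and the unknown marginals are within a factor of two of a non-degenerate law $F$ with finite mean. In Section \ref{sec:limit} we prove that the detection limit under $k$-wise independence is of order $\tau_T+v_k/T$, uniformly in $R$, $T\ge 4$, $k\ge2$, $F$ and the proximity matrix. The term $\tau_T$ depends only on $F$ and $T$, while $v_k$ is a worst case null standard deviation.

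In Section \ref{sec:W} we evaluate $v_k$. When $F$ has finite variance, $v_2$ exceeds its value under mutual independence by at most a factor of order $\sqrt R$. This factor is attained by row-standardized adjacency matrices with a bounded number of neighbours, for which the whole map is no more informative, in order of magnitude, than one pair of regions. For row-standardized inverse powers of the distance we find the order of $v_2$ for every configuration of distinct sites in a fixed dimension. In Section \ref{sec:app} we return to the test based on $\tilde S_B$. We show that Theorem 2 of \cite{kbb23} needs a stronger hypothesis than pairwise independence, and that the test does not attain the detection limit under mutual independence.

\section{Methods and Materials}\label{sec:methods}

\subsection{The spatial Bergsma measure}
Let $X=(X_1,\ldots,X_R)$, $R\ge2$, have law $P$, with non-degenerate marginals $F_i$ that have finite means. We use the same letter for a law on $\BR$ and its distribution function, and a prime denotes an independent copy. The \textbf{spatial proximity matrix} $W=((w_{ij}))$ has non-negative entries, zero diagonal, and total sum $S_0>0$. Put
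\[
a_{ij}:=\frac{w_{ij}+w_{ji}}{S_0},\qquad \|a\|^2:=\sum_{i<j}a_{ij}^2,\qquad\text{so that}\quad\sum_{i<j}a_{ij}=1 .
\]
Define
\[
\varphi_i(t):=\one\{X_i\le t\}-F_i(t),\qquad h_i:=\int\varphi_i(t)\varphi_i'(t)\,dt,\qquad K_{ij}(s,t):=\BE[\varphi_i(s)\varphi_j(t)] .
\]
Since $|X_i-X_i'|=\int(\varphi_i-\varphi_i')^2$, the variable $h_i$ is the doubly centered version of $-\frac12|X_i-X_i'|$, that is, Bergsma's kernel. His covariance, his correlation $\rho_{ij}\in[0,1]$, and the \textbf{spatial Bergsma measure} are
\[
\kappa_{ij}=\BE[h_ih_j]=\iint K_{ij}^2,\qquad \rho_{ij}=\frac{\kappa_{ij}}{\sqrt{\kappa_{ii}\kappa_{jj}}},\qquad S_B(P)=\sum_{i<j}a_{ij}\rho_{ij}.
\]
In the Hilbert space $\bigoplus_{i<j}L^2(\BR^2)$, with norm $|\cdot|$, consider
\begin{equation}\label{eq:Y}
Y:=\big(\sqrt{a_{ij}}\;\varphi_i\otimes\varphi_j\big)_{i<j},\qquad \mu(P):=\BE Y,\qquad H:=\langle Y,Y'\rangle=\sum_{i<j}a_{ij}h_ih_j .
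\end{equation}
Then $|\mu(P)|^2=\sum_{i<j}a_{ij}\kappa_{ij}$. If $P$ is pairwise independent, then $\mu(P)=0$ and $\BE|Y|^2<\infty$, and we write $\Sigma_P:=\BE[Y\otimes Y]$.

\subsection{The testing problem}
Fix a non-degenerate \textbf{reference law} $F$ with finite mean. Let $\mathcal P$ be the set of laws on $\BR^R$ whose marginals satisfy $F/2\le F_i\le2F$ as measures. The marginals are thus unknown and may differ between regions, and the dependence is unrestricted. For $k\ge2$, let $\mathcal N_k$ consist of the laws in $\mathcal P$ under which any $k$ or fewer coordinates are independent. So $\mathcal N_2$ is spatial pairwise independence, and $\mathcal N_k$ is mutual independence for $k\ge R$.

We observe i.i.d.~vectors $X^{(1)},\ldots,X^{(T)}$ with law $P\in\mathcal P$, and test
\[
P\in\mathcal N_k\qquad\text{against}\qquad S_B(P)\ge\epsilon .
\]
Fix $\delta\in(0,1)$. The \textbf{detection limit} $\epsilon_k$ is the infimum of those $\epsilon>0$ for which some test has maximal type I and type II error probabilities that add up to at most $\delta$. An empty alternative contributes no error.

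\subsection{The quantities \texorpdfstring{$\tau_T$ and $v_k$}{tau and v}}
Let
\[
q(t):=\min\{F(t),1-F(t)\},\qquad K(s,t):=F(s\wedge t)\{1-F(s\vee t)\},\qquad\kappa_F:=\iint K^2 .
\]
Let $\ell(u)$ be the length of $\{t:q(t)>u\}$. For almost all $u<1/2$ it equals the interquantile range $F^{-1}(1-u)-F^{-1}(u)$. Define
\begin{align}
\tau_T&:=\frac1{\kappa_F}\iint\min\{T^{-1},q(s),q(t)\}^2\,ds\,dt=\frac2{\kappa_F}\int_0^{1/T}u\,\ell(u)^2\,du,\label{eq:tau}\\
v_k&:=\sup\big\{v(P):P\in\mathcal N_k,\ F_1=\cdots=F_R=F\big\},\qquad v(P):=\kappa_F^{-1}\|H\|_2,\label{eq:v}
\end{align}
where $\|\cdot\|_2$ is the $L^2$ norm. Note that $\tau_T<\infty$, because $\int q<\infty$. For a fixed $F$, formula \eqref{eq:tau} shows that $\tau_T$ is of order $T^{-2}$ if the support is bounded, $T^{-2}\log T$ for the normal law, and $T^{-2}\log^2T$ for the exponential, Laplace, logistic and chi-square laws. For a Pareto tail of index $p>1$ the order is $T^{-2+2/p}$.

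None of $S_B$, $\epsilon_k$, $\tau_T$ and $v_k$ depends on the unit of measurement. \textit{From here on, and in all proofs, the unit is chosen so that $\kappa_F=1$.} For $P\in\mathcal P$ we have $K/4\le K_{ii}\le4K$, and therefore
\begin{equation}\label{eq:compare}
|\mu(P)|^2/16\le S_B(P)\le16\,|\mu(P)|^2 .
\end{equation}
Under the laws in \eqref{eq:v}, the $h_i$ are $k$-wise independent with mean $0$ and variance $1$. So $\|h_ih_j\|_2=1$ for $i\ne j$, and these products are orthogonal if $k\ge4$. Hence
\begin{equation}\label{eq:v4}
\|a\|\le v_3\le v_2\le1,\qquad\text{and}\qquad v_k=\|a\|\ \ \text{for}\ k\ge4 .
\end{equation}

We shall discard the extreme tails. Let $I:=\{t:q(t)>1/T\}$, with length $\ell:=\ell(1/T)$. A superscript $I$ denotes multiplication of every coordinate by $\one_{I\times I}$, which is an orthogonal projection. Clearly $|Y^I|\le\ell$. Since $K(s,t)\le\min\{q(s),q(t)\}\le1/2$, we have $\min\{T^{-1},q(s),q(t)\}\ge2K(s,t)/T$ for $T\ge2$. Thus \eqref{eq:tau} gives
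\begin{equation}\label{eq:taulow}
\tau_T\ge4/T^2\qquad\text{and}\qquad\tau_T\ge\ell^2/T^2 .
\end{equation}
If $F$ has mean $m$ and finite variance $\BV(F)$, then $\ell(u)^2\le2\{F^{-1}(1-u)-m\}^2+2\{F^{-1}(u)-m\}^2$ almost everywhere. It follows that
\begin{equation}\label{eq:var}
\iint\min\{q(s),q(t)\}\,ds\,dt=\int_0^{1/2}\ell(u)^2\,du\le2\BV(F),\qquad\text{and}\qquad T\tau_T\to0 .
\end{equation}

\subsection{Some standard inequalities}
For a square integrable random vector $\xi$, the Hilbert--Schmidt norm satisfies $\|\BE[\xi\otimes\xi]\|_{\HS}=\|\langle\xi,\xi'\rangle\|_2$. In particular $v(P)=\|\Sigma_P\|_{\HS}$. If $0\preceq A\preceq B$ as operators, then $\|A\|_{\HS}\le\|B\|_{\HS}$.

A $U$-statistic $U$ with a symmetric kernel $f$, based on $n\ge2$ i.i.d.~copies of $\xi$, satisfies
\begin{equation}\label{eq:U}
\BV(U)\le\frac4n\,\BE\big[\BE\{f(\xi,\xi')\mid\xi\}^2\big]+\frac4{n^2}\,\BE f(\xi,\xi')^2 ;
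\end{equation}
see \citet[Chapter 5]{serfling}.

Let $g$ and $\zeta$ be independent standard normal vectors in $\BR^N$. Let $f$ be a smooth map from $\BR^N$ to a Euclidean space, with bounded Jacobian $\nabla f$ and $\BE f(g)=0$. The Maurey--Pisier inequality \citep[Theorem 2.2]{pisier} states that for every convex function $\Phi$,
\begin{equation}\label{eq:pisier}
\BE\,\Phi(f(g))\le\BE\,\Phi\big(\tfrac\pi2\nabla f(g)\zeta\big).
\end{equation}

Finally, Hardy's inequalities \citep[Theorems 326 and 327]{hlp} give, for non-negative $B_1,B_2,\ldots$,
\begin{equation}\label{eq:hardy}
\sum_{n\ge1}\Big(\frac1n\sum_{z\le n}B_z\Big)^2\le4\sum_zB_z^2,\qquad\int_0^\infty\Big(\frac1x\sum_{z\le x}B_z\Big)^2dx\le4\sum_zB_z^2 .
\end{equation}

\section{The detection limit for \texorpdfstring{$S_B$}{SB}}\label{sec:limit}
The two theorems of this section together show that, for $T\ge4$,
\begin{equation}\label{eq:main}
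c\Big(\tau_T+\frac{v_k}T\Big)\le\epsilon_k\le C\Big(\tau_T+\frac{v_k}T\Big),
\end{equation}
where $c$ and $C$ are positive and depend only on $\delta$.

\subsection{A lower bound for all tests}
We use the mixture method of \cite{ingster}. Suppose that $P\in\mathcal N_k$, and that $\bar Q$ is a mixture of laws $Q^{\otimes T}$ with $Q\in\mathcal P$ and $S_B(Q)\ge\epsilon$. If the total variation distance between $P^{\otimes T}$ and $\bar Q$ is less than $1-\delta$, then $\epsilon_k\ge\epsilon$.

The term $\tau_T$ comes from a rare extreme shock that is shared by all regions. For the term $v_k/T$ we must perturb a null law about whose structure nothing is known. A perturbation that is linear in $Y$ need not give a positive density, so we use the sine of a random linear function.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$, depending only on $\delta$, such that $\epsilon_k\ge c(\tau_T+v_k/T)$ for all $R,T,k\ge2$, all proximity matrices $W$, and all non-degenerate $F$ with finite mean.
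\end{theorem}

\begin{proof}
\textbf{Step 1: a common shock.} Let $J=\{t:F(t)\le1/2\}$. Split $\ell(u)$ into the lengths $\ell_-(u)$ and $\ell_+(u)$ that come from $J$ and from its complement. As $\ell(u)^2\le2\ell_-(u)^2+2\ell_+(u)^2$, one of $J\times J$ and $J^c\times J^c$ contributes at least $\tau_T/4$ to the double integral in \eqref{eq:tau}. After a reflection of the line we may assume that $J\times J$ does.

Let $c_0=\min\{1/4,(1-\delta)/2\}$ and $\eta=c_0/T$. Define
\[
L(t):=\min\{1,F(t)/(2\eta)\},\qquad G:=(F-\eta L)/(1-\eta).
\]
Then $2\eta L\le F$ as measures, so $F/2\le G\le2F$ and $G^{\otimes R}\in\mathcal N_k$. Let $Q$ be the following law. With probability $1-\eta$ the vector is drawn from $G^{\otimes R}$, and with probability $\eta$ all its coordinates equal one draw from $L$. The marginals of $Q$ are $F$. The samples of size $T$ from $Q$ and from $G^{\otimes R}$ are within total variation distance $T\eta<1-\delta$.

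On $J$ we have $L-F\ge L/2$. Conditioning on whether the shock occurs, we get for $i\ne j$ and $s,t\in J$ that, under $Q$,
\begin{align*}
K_{ij}(s,t)&=\eta L(s\wedge t)\{1-L(s\vee t)\}+\frac\eta{1-\eta}\{L(s)-F(s)\}\{L(t)-F(t)\}\\
&\ge\frac\eta4L(s\wedge t)=\frac18\min\{2\eta,q(s),q(t)\}\ge\frac{c_0}4\min\{T^{-1},q(s),q(t)\}.
\end{align*}
Hence $\epsilon_k\ge S_B(Q)\ge c_0^2\tau_T/64$. This proves the theorem if $v_k<8T\tau_T$. Assume from now on that $v_k\ge8T\tau_T$.

\textbf{Step 2: reduction to a bounded vector.} Choose $P\in\mathcal N_k$ with marginals $F$ and $v(P)\ge v_k/2$. Write $h_i=h_i^{\rm in}+h_i^{\rm out}$ by splitting its integral between $I$ and $I^c$. Then $\|h_i^{\rm in}\|_2\le1$ and $\|h_i^{\rm out}\|_2^2=\iint_{I^c\times I^c}K^2\le\tau_T$. By pairwise independence and \eqref{eq:taulow},
\[
\big\|H-\langle Y^I,Y'^I\rangle\big\|_2\le\sum_{i<j}a_{ij}\big\|h_i^{\rm out}h_j+h_i^{\rm in}h_j^{\rm out}\big\|_2\le2\sqrt{\tau_T}\le T\tau_T\le v_k/8 .
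\]
So the covariance operator of $Y^I$ has Hilbert--Schmidt norm at least $3v_k/8$, and in particular $\ell>0$. Let $z=z(X)\in\BR^N$ be the projection of $Y^I/\ell$ on sufficiently many eigenvectors of this operator. Then $|z|\le1$ and $\BE_Pz=0$. With $\Gamma:=\BE_P[zz^\top]$ and $\gamma:=\|\Gamma\|_{\HS}$, we have
\begin{equation}\label{eq:gamma}
\ell^2\gamma\ge v_k/4,\qquad\text{and so, by \eqref{eq:taulow},}\qquad T\gamma\ge2T^2\tau_T/\ell^2\ge2 .
\end{equation}
Let $c_1\in(0,1/8]$ be a constant to be chosen later. For $g\in\BR^N$ define
\[
\theta:=\sqrt{\frac{c_1}{T\gamma}}\le\frac14,\qquad f_g:=\theta\big(\sin\langle g,z\rangle-\BE_P\sin\langle g,z\rangle\big),\qquad dQ_g:=(1+f_g)\,dP .
\]
Since $|f_g|\le1/2$, we have $Q_g\in\mathcal P$. We take $g$ to be standard normal.

\textbf{Step 3: the size of $S_B(Q_g)$.} Let $u(g):=\BE_P[z\sin\langle g,z\rangle]$. Integrating over $g$ first gives
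\[
\BE|u(g)|^2=\BE_P\Big[e^{-(|z|^2+|z'|^2)/2}\langle z,z'\rangle\sinh\langle z,z'\rangle\Big]\ge\gamma^2/e .
\]
The map $u$ is odd, and $\|\nabla u(g)\|_{\HS}^2=\BE_P[\langle z,z'\rangle^2\cos\langle g,z\rangle\cos\langle g,z'\rangle]\le\gamma^2$. Since $\BE|A\zeta|^4\le3\|A\|_{\HS}^4$ for any matrix $A$, inequality \eqref{eq:pisier} yields $\BE|u(g)|^4\le3(\pi/2)^4\gamma^4\le19\gamma^4$. By the Paley--Zygmund inequality,
\begin{equation}\label{eq:PZ}
\BP\{|u(g)|^2\ge\gamma^2/6\}\ge\frac1{4\cdot19e^2}\ge\frac1{600}.
\end{equation}
Keep $\varphi_i$ and $Y$ centered under $P$. For $i\neq j$, the function $K_{ij}$ of $Q_g$ is
\[
\BE_P[f_g\,\varphi_i\otimes\varphi_j]-\BE_P[f_g\varphi_i]\otimes\BE_P[f_g\varphi_j].
\]
The first term is odd in $g$ and the second is even. Therefore $\mu(Q_g)-\mu(Q_{-g})=2\BE_P[f_gY]$, and
\[
\max\{|\mu(Q_g)|,|\mu(Q_{-g})|\}\ge|\BE_P[f_gY]|\ge\theta\ell\,|u(g)| .
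\]
By \eqref{eq:compare}, \eqref{eq:gamma}, \eqref{eq:PZ} and the symmetry of $g$, the set
\[
\mathcal A:=\big\{g:S_B(Q_g)\ge c_1v_k/(384\,T)\big\}
\]
has probability at least $1/1200$.

\textbf{Step 4: the mixture is close to the null.} Define
\[
\Lambda(g,g'):=\BE_P[f_gf_{g'}]=\theta^2\,\mathrm{Cov}_P\big(\sin\langle g,z\rangle,\sin\langle g',z\rangle\big).
\]
It is odd in each argument. Its matrix of mixed derivatives is $M(g,g')=\theta^2\,\BE_P[\xi_g\xi_{g'}^\top]$, where $\xi_g$ is $z\cos\langle g,z\rangle$ minus its mean. The covariance matrix of $\xi_g$ is at most $\Gamma$. So by the Cauchy--Schwarz inequality,
\[
\|M(g,g')\|_{\HS}^2=\theta^4\,\BE_P\big[\langle\xi_g,\xi_g'\rangle\langle\xi_{g'},\xi_{g'}'\rangle\big]\le\theta^4\gamma^2=c_1^2/T^2 .
\]
Apply \eqref{eq:pisier} to $g\mapsto\Lambda(g,g')$ with $g'$ fixed. Then apply it to the odd function $g'\mapsto\langle\nabla_g\Lambda(g,g'),\zeta\rangle$ with $g$ and $\zeta$ fixed. This gives
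\begin{equation}\label{eq:mgf}
\BE e^{2T\Lambda}\le\BE\exp\Big\{\frac{\pi^2T}2\,\zeta^\top M(g,g')\zeta'\Big\}\le(1-25c_1^2)^{-1/2}.
\end{equation}
For the last bound we used $\BE\exp(\zeta^\top A\zeta')=\prod_r(1-s_r^2)^{-1/2}\le(1-\|A\|_{\HS}^2)^{-1/2}$, valid for a matrix $A$ with singular values $s_r$ and $\|A\|_{\HS}<1$.

Let $\bar Q$ be the mixture of the $Q_g^{\otimes T}$, with $g$ conditioned to lie in $\mathcal A$. As $\BE\Lambda=0$, we have $\BE(e^{T\Lambda}-1)^2\le\BE e^{2T\Lambda}-1$. The chi-square divergence therefore satisfies
\begin{align*}
\chi^2(\bar Q,P^{\otimes T})&=\BE\big[(1+\Lambda)^T-1\mid g,g'\in\mathcal A\big]\le\frac{\|e^{T\Lambda}-1\|_2}{\BP(\mathcal A)}\\
&\le1200\big\{(1-25c_1^2)^{-1/2}-1\big\}^{1/2}.
\end{align*}
Choose $c_1$, depending only on $\delta$, so that this is less than $(1-\delta)^2$. The total variation distance is then less than $1-\delta$, and $\epsilon_k\ge c_1v_k/(384\,T)$. Together with Step 1, this completes the proof.
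\end{proof}

\subsection{A test that attains the bound}
An estimate of $S_B$ can have a much larger variance under the alternative than under any null law. We therefore use a second statistic that detects this inflation. A preliminary check of the same kind is used by \citet[Section 5]{oz} for random signs.

Group the time points into $n=\lfloor T/2\rfloor$ pairs. For $r=1,\ldots,n$ define
\[
\psi_{ir}(t):=\big(\one\{X_i^{(2r-1)}\le t\}-\one\{X_i^{(2r)}\le t\}\big)\one_I(t),\qquad V_r:=\tfrac12\big(\sqrt{a_{ij}}\;\psi_{ir}\otimes\psi_{jr}\big)_{i<j}.
\]
The $V_r$ are i.i.d., with $|V_r|\le\ell$ and $\BE V_r=\mu^I:=\mu(P)^I$. They do not involve the unknown marginals. Let
\[
U_1:=\binom n2^{-1}\sum_{r<s}\langle V_r,V_s\rangle,\qquad U_2:=\binom n2^{-1}\sum_{r<s}\langle V_r,V_s\rangle^2 .
\]
With $b:=64v_k+\ell^2/n$ and $C_1:=34/\delta$, the test is:
\begin{equation}\label{eq:test}
\text{reject if}\quad U_1>C_1b/n\quad\text{or}\quad U_2>C_1b^2 .
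\end{equation}

\begin{theorem}\label{thm:upper}
There is a constant $C$, depending only on $\delta$, such that the following holds for all $R,k\ge2$, $T\ge4$, all proximity matrices $W$, and all non-degenerate $F$ with finite mean. For testing $\mathcal N_k$ against $\{P\in\mathcal P:S_B(P)\ge C(\tau_T+v_k/T)\}$, the two maximal error probabilities of \eqref{eq:test} add up to at most $\delta$.
\end{theorem}

\begin{proof}
Let $M=\BE[V_1\otimes V_1]$ and $m=\|M\|_{\HS}$. Then $\BE U_1=|\mu^I|^2$ and $\BE U_2=m^2$. The conditional means of the two kernels given $V_1$ are $\langle V_1,\mu^I\rangle$ and $\langle V_1,MV_1\rangle$. The first has second moment at most $m|\mu^I|^2$. The second lies in $[0,m\ell^2]$ and has mean $m^2$. So by \eqref{eq:U},
\begin{equation}\label{eq:varU}
\BV(U_1)\le\frac{4m|\mu^I|^2}n+\frac{4m^2}{n^2},\qquad\BV(U_2)\le\frac{4m^3\ell^2}n+\frac{4m^2\ell^4}{n^2}.
\end{equation}

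\textbf{The null.} Let $P\in\mathcal N_k$. We first show that $\|\Sigma_P\|_{\HS}\le16v_k$. Independently for each $i$, keep $X_i$ with probability $1/2$, and otherwise replace it by a draw from the probability measure $2F-F_i$. The new law $P^*$ is $k$-wise independent with marginals $F$. Its centered indicators satisfy $\BE[\varphi_i^*\mid X]=\varphi_i/2$, so that $\BE[Y^*\mid X]=Y/4$. Jensen's inequality gives $\Sigma_P\preceq16\Sigma_{P^*}$, and the claim follows. It also applies to the product $P^\circ$ of the marginals of $P$.

Now $V_1$ is the projection of $\frac12(Y+Y'-Y_1-Y_2)$, where $Y_1=(\sqrt{a_{ij}}\,\varphi_i\otimes\varphi_j')_{i<j}$ and $Y_2=(\sqrt{a_{ij}}\,\varphi_i'\otimes\varphi_j)_{i<j}$. By pairwise independence, distinct coordinates of $Y_1$ are uncorrelated, and its covariance operator is $\Sigma_{P^\circ}$. The same holds for $Y_2$. By the Cauchy--Schwarz inequality, the covariance of the half sum is at most $2\Sigma_P+2\Sigma_{P^\circ}$. Hence $m\le64v_k\le b$. Since $\mu^I=0$, Chebyshev's and Markov's inequalities bound the rejection probability by $4/C_1^2+1/C_1\le2/C_1$.

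\textbf{The alternative.} For $P\in\mathcal P$ we have $|K_{ij}(s,t)|\le2\min\{q(s),q(t)\}$. Outside $I\times I$ this minimum is at most $1/T$. Thus by \eqref{eq:compare},
\[
S_B(P)\le16\big(|\mu^I|^2+4\tau_T\big).
\]
Also $n\ge T/3$, so that $b/n\le192v_k/T+9\tau_T$ by \eqref{eq:taulow}. If $C$ is large enough, every law in the alternative therefore has $|\mu^I|^2\ge C_1^2b/n$.

If $m\ge C_1b$, acceptance implies $U_2\le m^2/2$. By \eqref{eq:varU} this has probability at most $16(x+x^2)$, where $x=\ell^2/(nm)\le1/C_1$. If $m<C_1b$, acceptance implies $U_1\le|\mu^I|^2/2$. This again has probability at most $16(x+x^2)$, now with $x=m/(n|\mu^I|^2)\le1/C_1$. The two errors add up to at most $34/C_1=\delta$, completing the proof.
\end{proof}

The proof remains valid if $v_k$ is replaced, in the test and in the statement, by any upper bound for it. Explicit bounds are given next.

\section{The effect of the proximity matrix}\label{sec:W}
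By \eqref{eq:v4} and \eqref{eq:main}, four-wise and mutual independence have detection limits of the same order, $\tau_T+\|a\|/T$. It remains to evaluate $v_2$ and $v_3$.

\subsection{General bounds and adjacency matrices}
Let $a_{i(1)}\ge\cdots\ge a_{i(R-1)}$ be the entries $a_{ij}$, $j\ne i$, in decreasing order. Define
\[
\nu:=\Big\{\sum_{n=1}^{R-1}\Big(\sum_{i=1}^Ra_{i(n)}\Big)^2\Big\}^{1/2},\qquad\beta_F:=\frac1{\kappa_F}\Big(\int q(t)^2\,dt\Big)^2>0 .
\]

For lower bounds we use the classical parity construction of three-wise independent signs \citep{rao}. Give the regions distinct non-negative integer \textbf{labels} $b_1,\ldots,b_R$. Let $\varepsilon_*,\varepsilon_0,\varepsilon_1,\ldots$ be independent fair signs. Let $\chi_z$ be the product of those $\varepsilon_r$, $r\geq 0$, for which the $r$th binary digit of $z$ is one, and put $\sigma_i:=\varepsilon_*\chi_{b_i}$. Products of one, two or three distinct $\sigma_i$ have mean zero, so the $\sigma_i$ are three-wise independent fair signs. With independent uniform variables $\omega_i$ on $(0,1)$, let
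\begin{equation}\label{eq:lift}
X_i:=F^{-1}\Big(\frac{1+\sigma_i}4+\frac{\omega_i}2\Big).
\end{equation}
The law of $X$ is in $\mathcal N_3$ and has marginals $F$. Given $\sigma$ the $X_i$ are independent, and a direct computation gives
\begin{equation}\label{eq:cond}
\BE[\varphi_i(t)\mid\sigma]=-\sigma_iq(t),\qquad\BE[h_i\mid\sigma,\sigma']=\sqrt{\beta_F}\;\sigma_i\sigma_i' .
\end{equation}
Write $\oplus$ for digitwise addition modulo two. For $z\ge1$, let $A_z$ be the sum of $a_{ij}$ over the pairs $i<j$ with $b_i\oplus b_j=z$.

\begin{theorem}\label{thm:general}
Let $W$ be any proximity matrix, and let $F$ be non-degenerate with finite mean.
\begin{enumerate}
\item[(i)] If $F$ has finite variance, then $v_2\le\kappa_F^{-1}\BV(F)\,\nu\le\kappa_F^{-1}\BV(F)\sqrt{2R}\,\|a\|$.
\item[(ii)] For every choice of labels, $v_3\ge\beta_F\big(\sum_zA_z^2\big)^{1/2}$.
\item[(iii)] If each $i$ has at most $\Delta$ indices $j$ with $a_{ij}>0$, then $\beta_F/(2\Delta)\le v_3\le v_2\le1$.
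\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $P\in\mathcal N_2$ have marginals $F$. We can write $H=\frac12\iint H_{s,t}\,ds\,dt$, where
\[
H_{s,t}:=\sum_{i,j}a_{ij}\,\varphi_i(s)\varphi_i'(s)\varphi_j(t)\varphi_j'(t)=H_{t,s}.
\]
Fix $s$ and $t$. Then
\[
\BE H_{s,t}^2=\sum_{i,l}\sum_{j,m}a_{ij}a_{lm}\big(B^{il}_{jm}\big)^2,\qquad\text{where}\quad B^{il}_{jm}:=\BE[\varphi_i(s)\varphi_l(s)\varphi_j(t)\varphi_m(t)].
\]
The variables $\varphi_1(t),\ldots,\varphi_R(t)$ are orthogonal with variance at most $q(t)$, and $|\varphi_i(s)\varphi_l(s)|\le1$. So the matrix $B^{il}$ has operator norm at most $q(t)$. The matrix of its squared entries then has row and column sums at most $q(t)^2$, and is entrywise at most $q(t)^2$ times a doubly stochastic matrix. Birkhoff's theorem and the rearrangement inequality give
\[
\sum_{j,m}a_{ij}a_{lm}\big(B^{il}_{jm}\big)^2\le q(t)^2\sum_na_{i(n)}a_{l(n)} .
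\]
Summing over $i$ and $l$, we get $\|H_{s,t}\|_2\le q(t)\nu$. By symmetry, $\|H_{s,t}\|_2\le\min\{q(s),q(t)\}\nu$. Minkowski's inequality and \eqref{eq:var} now give $\|H\|_2\le\BV(F)\nu$. Finally, $\nu\le\sum_i(\sum_ja_{ij}^2)^{1/2}\le\sqrt{2R}\,\|a\|$.

(ii) Since $\sigma_i\sigma_j=\chi_{b_i\oplus b_j}$, Equation \eqref{eq:cond} gives $\BE[H\mid\sigma,\sigma']=\beta_F\sum_zA_z\chi_z\chi_z'$. The variables $\chi_z\chi_z'$ are orthonormal, and conditioning does not increase the $L^2$ norm.

(iii) A greedy colouring splits the pairs with $a_{ij}>0$ into at most $2\Delta-1$ matchings. One of them has total weight at least $1/(2\Delta)$. Give the labels $2r$ and $2r+1$ to the regions of its $r$th pair, and unused labels to the other regions. Then $A_1\ge1/(2\Delta)$. Now apply (ii) and \eqref{eq:v4}.
\end{proof}

\subsection{Distance decay matrices}
Suppose that the regions are represented by distinct sites in $\BR^D$, at Euclidean distances $d_{ij}$. For $\alpha>0$, consider the row-standardized matrix
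\begin{equation}\label{eq:decay}
w_{ij}=d_{ij}^{-\alpha}/Z_i\quad(j\ne i),\qquad Z_i:=\sum_{l\ne i}d_{il}^{-\alpha}.
\end{equation}
The inverse distance matrix of \cite{kbb23} is the case $\alpha=1$. Let $w_{i(n)}$ be the weight that site $i$ gives to its $n$th nearest neighbour, with ties broken arbitrarily. The \textbf{average sorted row} and its length are
\[
\bar w_n:=\frac1R\sum_{i=1}^Rw_{i(n)},\qquad\|\bar w\|^2:=\sum_{n=1}^{R-1}\bar w_n^2 .
\]
We make no assumption on the spacing of the sites. A single matching may now carry very little weight, and the labels have to work at all distances at once. We obtain them from randomly shifted dyadic cubes, a device familiar from \cite{arora}.

\begin{theorem}\label{thm:decay}
Suppose that $F$ is non-degenerate with finite variance. There is a constant $c_{D,\alpha}>0$ such that, for any $R\ge2$ distinct sites in $\BR^D$ and the matrix \eqref{eq:decay},
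\[
c_{D,\alpha}\,\beta_F\,\|\bar w\|\le v_3\le v_2\le2(1+2^\alpha)\,\kappa_F^{-1}\BV(F)\,\|\bar w\| .
\]
Consequently, for $T\ge4$, both $\epsilon_2$ and $\epsilon_3$ are of order $\tau_T+\|\bar w\|/T$, with constants that depend only on $\delta$, $D$, $\alpha$ and $F$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the upper bound.} Let $i$ be the $n$th nearest neighbour of $j$. Put $y=w_{ji}$ and $\theta_{jn}=\sum_{m\le n}w_{j(m)}$, so that $ny\le\theta_{jn}\le1$. Since $d_{il}\le2\max\{d_{ji},d_{jl}\}$,
\[
Z_i\ge2^{-\alpha}\sum_{l\ne j}\min\{d_{ji}^{-\alpha},d_{jl}^{-\alpha}\}=2^{-\alpha}Z_j(ny+1-\theta_{jn}).
\]
Here the term $l=i$ on the right is matched with the term $d_{ij}^{-\alpha}$ of $Z_i$. Therefore
\[
w_{ij}=\frac{yZ_j}{Z_i}\le\frac{2^\alpha y}{ny+1-\theta_{jn}}\le\frac{2^\alpha\theta_{jn}}n,\qquad\text{and so}\qquad a_{ji}\le\frac{(1+2^\alpha)\theta_{jn}}{nR}.
\]
The last bound is non-increasing in $n$, so it also bounds $a_{j(n)}$. Summing over $j$ gives $\sum_ja_{j(n)}\le(1+2^\alpha)n^{-1}\sum_{m\le n}\bar w_m$. By \eqref{eq:hardy}, $\nu\le2(1+2^\alpha)\|\bar w\|$, and Theorem \ref{thm:general}(i) applies.

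\textbf{Step 2: random labels.} Let $N_i(r)$ be the number of sites $l\ne i$ with $d_{il}\le r$, and let $\lambda=4D$. We construct random labels such that
\begin{equation}\label{eq:labels}
\BP\{b_i\oplus b_j\le4N_i(\lambda d_{ij})\}\ge1/4\qquad\text{for all}\ i\ne j .
\end{equation}
Take an integer $p$ with $2^p\ge\max\{4R,\,4\sqrt D\max_{i,j}d_{ij}\}$. Translate the system of all half-open dyadic cubes by a uniform vector in $[0,2^p)^D$. Any two cubes are nested or disjoint. So the sites can be listed in such a way that the sites of each cube are consecutive. Let $b_i$ be the position of $i$ in the list plus a common offset, which is independent and uniform on $\{0,\ldots,2^p-1\}$.

Fix $i\ne j$, and put $N=N_i(\lambda d_{ij})\ge1$. Consider the cubes whose side $s$ lies in $[2\sqrt Dd_{ij},4\sqrt Dd_{ij})$. They separate $i$ from $j$ with probability at most $\sqrt Dd_{ij}/s\le1/2$. Their diameter is less than $\lambda d_{ij}$, so if $i$ and $j$ share a cube then $|b_i-b_j|\le N$. Take $2^m\in[2N,4N)$. Given such a list, the offset puts $b_i$ and $b_j$ in the same dyadic block of $2^m$ integers with probability at least $1/2$. In that case $b_i\oplus b_j<2^m$. This proves \eqref{eq:labels}.

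\textbf{Step 3: selection of scales.} The count $N_i(\lambda d_{ij})$ can be far larger than $N_i(d_{ij})$. We show that the distances at which this happens can be ignored. In the rest of the proof, $\asymp$ and $\lesssim$ hide constants that depend only on $D$ and $\alpha$. For $r\in\mathbb Z$ put $N_{ir}=N_i(\lambda^r)$ and $c_{ir}=\lambda^{-\alpha r}/Z_i$. Summing a geometric series gives
\begin{equation}\label{eq:layers}
w_{ij}\asymp\sum_rc_{ir}\one\{d_{ij}\le\lambda^r\},\qquad j\ne i .
\end{equation}
Set $\bar w_n=0$ for $n\ge R$. Then for $x>0$,
\[
\bar w_{\lceil x\rceil}\asymp f(x):=\frac1R\sum_{i,r}c_{ir}\one\{x\le N_{ir}\},
\]
so that $\|\bar w\|\asymp\|f\|_2$, the norm being that of $L^2(0,\infty)$.

Let $M=4\lambda^{2\alpha}$. Call $(i,r)$ \textit{good} if $N_{ir}\ge1$ and $N_{i,r+1}\le MN_{ir}$. Let $f_0$ be defined as $f$, with the sum restricted to the good pairs. If $N_{ir}\ge1$, there is a smallest $t\ge0$ for which $(i,r+t)$ is good, because the counts are bounded. For this $t$ we have $N_{i,r+t}\ge M^tN_{ir}$ and $c_{ir}=\lambda^{\alpha t}c_{i,r+t}$. The good pair and $t$ together determine $(i,r)$. Hence
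\begin{equation}\label{eq:good}
f(x)\le\sum_{t\ge0}\lambda^{\alpha t}f_0(M^tx),\qquad\text{and}\qquad\|f\|_2\le\sum_{t\ge0}\lambda^{\alpha t}M^{-t/2}\|f_0\|_2=2\|f_0\|_2 .
\end{equation}

\textbf{Step 4: the lower bound.} Define
\[
m(x):=\frac1R\sum_{(i,r)\ \rm good}c_{ir}N_{ir}\one\{N_{ir}\le x\}.
\]
Expand the squares and use $\min\{N,N^*\}=NN^*/\max\{N,N^*\}$. This shows that $\|f_0\|_2^2=\int_0^\infty m(x)^2x^{-2}dx$.

Let $B_z$ be the mean of $A_z$ under the random labels. If $(i,r)$ is good, $N_{ir}\le x$ and $d_{ij}\le\lambda^r$, then $N_i(\lambda d_{ij})\le Mx$. So by \eqref{eq:labels} and \eqref{eq:layers},
\begin{align*}
\frac{m(x)}4&\le\frac1R\sum_{i,r}c_{ir}\sum_{j\ne i}\one\{d_{ij}\le\lambda^r\}\,\BP\{b_i\oplus b_j\le4Mx\}\\
&\lesssim\frac1R\sum_{i\ne j}w_{ij}\,\BP\{b_i\oplus b_j\le4Mx\}=\sum_{z\le4Mx}B_z .
\end{align*}
Now \eqref{eq:good}, \eqref{eq:hardy} and Jensen's inequality give
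\[
\|\bar w\|^2\lesssim\int_0^\infty\frac{m(x)^2}{x^2}\,dx\lesssim\sum_zB_z^2\le\BE\sum_zA_z^2 .
\]
Some choice of labels therefore has $\|\bar w\|^2\lesssim\sum_zA_z^2$, and Theorem \ref{thm:general}(ii) gives the lower bound. The last assertion follows from \eqref{eq:main}, completing the proof.
\end{proof}

Table \ref{tab} evaluates these results for the kinds of matrices used by \cite{kbb23}. For inverse distance weights, $w_{i(n)}$ is of order $1/(n\log R)$ for equally spaced sites on a line, and of order $(nR)^{-1/2}$ on a square grid. For every row-standardized matrix, $\|a\|^2$ is of order $R^{-2}\sum_{i,j}w_{ij}^2$.

\begin{table}[ht]
\caption{\label{tab}Order of $v_k$ in the detection limit $\tau_T+v_k/T$, for row-standardized $W$ and a fixed $F$ with finite variance}
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
\hline
\textbf{Proximity matrix} & $k=2,3$ & $k\ge4$\\ \hline
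Lag-1 adjacency, bounded number of neighbours & $1$ & $1/\sqrt R$\\
Inverse distance, equally spaced sites on a line & $1/\log R$ & $1/(\sqrt R\log R)$\\
Inverse distance, square grid & $\sqrt{(\log R)/R}$ & $\sqrt{\log R}/R$\\ \hline
\end{tabular}
\end{center}
\end{table}

In each row the ratio of the two entries is of order $\sqrt R$, the largest that Theorem \ref{thm:general}(i) allows. Consider the first row, with $F$ of bounded support and $\epsilon$ small. Under mutual independence, the series length needed to detect $S_B\ge\epsilon$ is of order $\epsilon^{-1/2}+(\epsilon\sqrt R)^{-1}$. Under pairwise independence it is of order $\epsilon^{-1}$ for every $R$.

\section{Application to the test based on \texorpdfstring{$\tilde S_B$}{SB}}\label{sec:app}
In this section $F$ has finite variance and all marginals equal $F$. The statistic $\tilde S_B$ is obtained from $S_B$ by replacing each $\kappa_{ij}$ with Bergsma's $U$-statistic type estimate $\tilde\kappa_{ij}$. We use two of its known properties; see \cite{kbb22} and \citet[Sections 2.3 and 3.1]{kbb23}. As $T\to\infty$, $\tilde\kappa_{ii}\to\kappa_F$ in probability. If $X_i$ and $X_j$ are independent, then $\tilde\kappa_{ij}$ differs by $o_P(1/T)$ from the $U$-statistic with kernel $h_ih_j$. So under a fixed pairwise independent law $P$,
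\begin{equation}\label{eq:expansion}
T\tilde S_B=\frac2{T-1}\sum_{m<n}H(X^{(m)},X^{(n)})+o_P(1)\ \xrightarrow{D}\ \sum_r\gamma_r(Z_r^2-1).
\end{equation}
Here the $\gamma_r$ are the eigenvalues of $\Sigma_P$, and the $Z_r$ are i.i.d.~standard normal. The convergence is the limit theorem for degenerate $U$-statistics \citep[Section 5.5.2]{serfling}. The limit has variance $2v(P)^2$.

Let $\mathcal L_R$ be this limit for $P=F^{\otimes R}$. It has mean $0$ and variance $2\|a\|^2$. Theorem 2 of \cite{kbb23} asserts that $\mathcal L_R$ is the limit under every pairwise independent law with these marginals. The assertion is correct under four-wise independence, because $\Sigma_P$ involves at most four regions at a time. In particular their null simulations, which use mutually independent regions, are not affected.

To see that three-wise independence is not enough, let $R\ge4$ be even, and let $W$ be the row-standardized adjacency matrix of $R$ regions in a line. Let $\sigma_1,\sigma_3,\ldots,\sigma_{R-1}$ be independent fair signs. For $b\ge0$ and $T\ge b^2$, let $\varepsilon$ be a further independent sign with mean $b/\sqrt T$. Put $\sigma_{2r}=\varepsilon\sigma_{2r-1}$, and let $P_b$ be the law of the vector \eqref{eq:lift}. Its marginals are $F$.

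\begin{theorem}\label{thm:test}
Suppose that $F$ is non-degenerate with finite variance, and let $W$ and $P_b$ be as above.
\begin{enumerate}
\item[(i)] The law $P_0$ is three-wise independent. For every even $R\ge4$, the limit of $T\tilde S_B$ under $P_0$ differs from $\mathcal L_R$.
\item[(ii)] We have $S_B(P_b)=(\frac12+\frac1R)\beta_Fb^2/T$. Let $c_R$ be the upper critical value of $\mathcal L_R$ at any fixed nominal level in $(0,1)$. Then for each $b\ge0$, with $Z$ standard normal and $R$ even,
\[
\lim_{R\to\infty}\ \limsup_{T\to\infty}\ \big|P_b^{\otimes T}\{T\tilde S_B>c_R\}-\BP\{|Z+b|>1\}\big|=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The law $P_0$ arises from the labels $b_{2r-1}=2^r$ and $b_{2r}=2^r+1$, so it is three-wise independent. In the expansion of $\BE H^2$, every term $\BE[h_ih_jh_lh_m]$ is a squared Hilbert--Schmidt norm, and is thus non-negative. By \eqref{eq:cond}, $\BE[h_1h_2h_3h_4]=\beta_F^2$. Hence $v(P_0)^2\ge\|a\|^2+2a_{12}a_{34}\beta_F^2$, and the limit in \eqref{eq:expansion} has a larger variance than $\mathcal L_R$.

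(ii) The two end pairs have weight $3/(2R)$, and the other adjacent pairs have weight $1/R$. So the pairs $(2r-1,2r)$ have total weight $A=\frac12+\frac1R$. For these pairs, \eqref{eq:cond} gives $K_{ij}(s,t)=q(s)q(t)\,b/\sqrt T$. The other adjacent pairs are independent. This proves the formula for $S_B(P_b)$.

We first work under $P_0$, and attach to each $X^{(m)}$ its sign $\varepsilon^{(m)}$. By \eqref{eq:cond}, $\BE[H\mid\varepsilon,\varepsilon']=\beta_FA\,\varepsilon\varepsilon'$. Let $H_1=H-\beta_FA\,\varepsilon\varepsilon'$, which is again a degenerate kernel. Given $\varepsilon$ and $\varepsilon'$, the blocks $(h_{2r-1},h_{2r})$ are independent. So each term of $H$ is conditionally independent of all but at most five terms, and $\BE H_1^2\le5\|a\|^2$. By \eqref{eq:expansion},
\begin{equation}\label{eq:split}
T\tilde S_B=\beta_FA\,\frac{\big(\sum_m\varepsilon^{(m)}\big)^2-T}{T-1}+E_{T,R}+o_P(1),\qquad\BE E_{T,R}^2=\frac{2T}{T-1}\BE H_1^2=O(1/R),
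\end{equation}
where the $o_P(1)$ term refers to $T\to\infty$ with $R$ fixed.

The likelihood ratio of the sample under $P_b$ to that under $P_0$, signs included, is $\prod_m(1+b\varepsilon^{(m)}/\sqrt T)$. Its second moment is at most $e^{b^2}$. So an event of probability $p$ under $P_0$ has probability at most $e^{b^2/2}\sqrt p$ under $P_b$. The two remainders in \eqref{eq:split} therefore tend to zero in probability under $P_b$ too, as first $T$ and then $R$ tends to infinity. Under $P_b$, the central limit theorem shows that the leading term converges in law to $\beta_FA\{(Z+b)^2-1\}$, which has a continuous distribution. Finally $A\to1/2$, and $c_R\to0$ by Chebyshev's inequality, completing the proof.
\end{proof}

Take $b=0$. On a long line, the test rejects a true hypothesis of pairwise independence with asymptotic probability close to $\BP\{|Z|>1\}\approx0.317$, whatever its nominal level. By Theorems \ref{thm:lower} and \ref{thm:general}(iii), no other statistic and no other calibration can be valid under this hypothesis and detect all associations of a smaller order than $1/T$.

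Now take $b=1/2$, and regard the same procedure as a test of mutual independence. Its power against an alternative with $S_B\approx\beta_F/(8T)$ is only about $0.38$. On the other hand, \eqref{eq:var} and \eqref{eq:main} show that the detection limit for mutual independence is $o(1/T)$ as $T$ and $R$ grow. For this hypothesis the test \eqref{eq:test} therefore improves the rate.

\section{Discussion}
We have found the order of the smallest value of $S_B$ that can be detected from i.i.d.~time points. It has two parts. The first is caused by rare shocks that are common to all regions, and no number of regions reduces it. The second depends on the map and on the null hypothesis. Under mutual independence it benefits from averaging over all weighted pairs. Under pairwise independence, for the matrices of Theorem \ref{thm:decay} and marginals with finite variance, it benefits only from averaging within one typical row. The two hypotheses thus call for different tests and, on large maps, for different series lengths.

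The constants have not been optimized, and the test \eqref{eq:test} is too conservative for routine use. It also requires the reference law $F$. The lower bounds continue to hold in any larger model, for instance one with completely unknown marginals or with temporal dependence. We have not proved upper bounds for such models. For a proximity matrix that is covered neither by Theorem \ref{thm:general}(iii) nor by Theorem \ref{thm:decay}, Equation \eqref{eq:main} still holds, but for $v_2$ we have only the bounds in \eqref{eq:v4} and Theorem \ref{thm:general}(i) and (ii). It would be interesting to know whether, for a fixed $F$, the best choice of labels always attains $v_2$ up to a constant.

\end{document}
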